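# Surface Tension of the Rectangular Tiling Process

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the probability that the rectangular tiling process (RTP) gives to a macroscopic arrangement of blocks in a large matrix. On an $(n\times n)$-array we prove a large deviation principle of speed $n$ with an explicit rate function. A cut between two large blocks is charged in proportion to its length, at a price fixed by the directions of growth. Consequently, for a signal of size $n^{-1/2}$ in Gaussian noise, the RTP posterior concentrates on the minimizers of a rectangular Mumford–Shah functional. We also find the exact height below which the posterior erases a step in the signal. Regular grid and Mondrian priors with the same block sizes have no such threshold.

## 1. Introduction

A standard way to summarize a data matrix is to cut it into homogeneous rectangles. In a Bayesian analysis, the prior decides how much evidence each cut requires. Three projective priors on an ordered array give the blocks geometric side lengths with a parameter $p$:

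- *Regular grid*: each full horizontal or vertical line is present independently with probability $1-p$.
- *Hierarchical*: the discrete Mondrian process (dMP) of Roy & Teh (2009), with budget $\log(1/p)$.
- *Arbitrary*: the RTP of Nakano et al. (2014), which repeats a local growth algorithm (LGA) over the array.

Later constructions are surveyed by Fan et al. (2021). A typical draw from any of the three priors has of order $n^2$ small blocks, whereas an analyst usually hopes to find a few large ones. Such partitions are rare events, and the block-size law does not determine their probabilities. So we ask: *what does the RTP charge for a given arrangement of large blocks?*

In statistical mechanics, this is the question of surface tension (Dobrushin et al., 1992; Cerf & Pisztora, 2001). The nearest relatives of the RTP there are the consistent polygonal Markov fields (Arak & Surgailis, 1989) and their discrete versions (Schreiber & van Lieshout, 2010). The closest result we know is due to Schreiber (2006). It treats non-branching contours, reweighted by a large length penalty, and its tension is not given in closed form. The RTP has branching cuts and no added penalty, and we allow every $p$. On the statistical side, Helin & Lassas (2011) obtain the functional of Mumford & Shah (1989) in one dimension, from the posterior modes of a prior designed for that purpose. We know of no large deviation or posterior limit theorem for the RTP.

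Our goal is an exact answer. Let $q=p/(p^2-p+1)$ be the second parameter of LGA. For one direction of growth, a cut between large blocks costs $\log(1/p)$ per unit length along one axis and $\log(1/q)$ along the other. Given a typical draw of the randomized directions of the RTP, both prices become their average (Theorem 3.4). These prices determine the posterior for weak signals (Theorem 4.1). In particular, the arbitrary prior misses structure that the two more restrictive priors detect (Theorem 4.2).

## 2. Preliminaries

**Notations:** Fix $p\in(0,1)$ and put
$$s=1-p,\qquad q=\frac{p}{1-ps},\qquad a=\log\frac1p,\qquad b=\log\frac1q .$$
Then $0<b<a$. Let $\pi$ be the law on $\{0,1\}$ with $\pi(1)=s$, and let $\pi^w$ be its $w$-fold product. Relative entropy is $D(\cdot\|\cdot)$. A rectangle $B$ has width $w_B$ and height $h_B$. Constants $C,C_1,C_2$ depend only on $p$ unless stated otherwise.

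### 2.1. Local growth as a rule on edges (used in Sec. 3)

**Sketch:** LGA is a **reversible** Markov kernel that acts on two edges at a time.

Draw the array as $[0,n]^2$, with unit squares as entries, reflected so that growth proceeds rightward and upward. An *edge* is a unit segment between two entries. Its value is 1 (*cut*) if they lie in different blocks, and 0 otherwise. A *vertex* is an interior lattice point. Its *input* $(x,y)$ consists of the vertical edge below it and the horizontal edge to its left. Its *output* $(x',y')$ consists of the edges above it and to its right.

The *prestage* draws the vertical edges of the bottom row and the horizontal edges of the leftmost column independently from $\pi$. Each vertex then applies a kernel $\Gamma$ with transition probabilities
$$
\begin{aligned}
(0,1)\to(1,1)&:\ s\theta, &\qquad (1,1)\to(0,1)&:\ p\theta,\\
(1,0)\to(1,1)&:\ s\theta', & (1,1)\to(1,0)&:\ p\theta'.
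\end{aligned}\tag{1}
$$
With the remaining probability, the output equals the input. This is Algorithm 1 of Nakano et al. (2014), with moves that would break a rectangle omitted, as in their Remark 3.1. Put $\theta_*=(1-q)/s\in(0,1)$, so that $p\theta_*=sq$. Their direction $\rightarrow\downarrow$ is $(\theta,\theta')=(1,\theta_*)$, and their direction $\downarrow\rightarrow$ is $(\theta_*,1)$. Such particle descriptions are familiar from polygonal fields.

Three facts can be read from (1). First, $\Gamma$ is reversible with respect to $\pi^2$. Second, $p$, $s$ and all nonzero transition probabilities are at least $\kappa=\min\{p,sq,s(1-q)\}$. Third, with $0^0=1$,
$$\mathbb P(y'=1\mid x,y)-s=(1-\theta')^{x}(y-s).\tag{2}$$

### 2.2. Directions of growth (used in Secs. 3.3 and 4)

An *environment* $\omega$ assigns one of the two directions to each vertex of the quadrant. We write $P_\omega$ for the resulting law of the partition $T$. The repeated LGA (RLGA) has a constant environment.

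The RTP, with its global direction fixed, draws a dMP of budget $\lambda>0$ and tosses a fair coin for the direction of each Mondrian box. A vertex uses the direction of the entry to its upper right. Thus $P_\omega$ is the conditional law in Theorem 3.4 of Nakano et al. (2014).

For a vertex $v$, put $c_v=-\log(1-s\theta_v)$ and $c'_v=-\log(1-s\theta'_v)$. One of these is $a$ and the other is $b$. We say that $\omega$ has *tensions* $(\tau_H,\tau_V)$ if
$$\sum_{v\in\rho}c_v=\tau_H|\rho|+o(n),\qquad \sum_{v\in\rho'}c'_v=\tau_V|\rho'|+o(n),\tag{3}$$
uniformly over horizontal runs $\rho$ and vertical runs $\rho'$ of consecutive vertices in the array.

**Remark 2.1** *RLGA$(\rightarrow\downarrow)$ has tensions $(a,b)$, and RLGA$(\downarrow\rightarrow)$ has tensions $(b,a)$. For every $\lambda>0$, almost every RTP environment has $\tau_H=\tau_V=(a+b)/2$.*

### 2.3. Packings (used in Secs. 3.3 and 4)

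**Sketch:** From far away, only the blocks of positive area remain visible.

A *packing* $\mathcal P$ is an at most countable family of axis-parallel rectangles in $[0,1]^2$, with positive areas and disjoint interiors. It may be empty. It is a *tiling* if the areas sum to 1. We regard $T$ as a packing by dividing all lengths by $n$.

The distance $d$ between two packings is the $L^1$ distance between their co-clustering functions $(u,u')\mapsto\sum_B1_B(u)1_B(u')$. For $\varepsilon>0$ that is not the area of a member of $\mathcal P$, let $U(\mathcal P;\varepsilon,\eta)$ consist of the packings whose members of area above $\varepsilon$ can be matched one-to-one with those of $\mathcal P$, with corners within $\eta$.

**Remark 2.2** *The space of packings is compact, and the sets $U(\mathcal P;\varepsilon,\eta)$ form a neighborhood base at $\mathcal P$.*

Put $S(\mathcal P)=\sum_B(w_B+h_B)$. Let $H(\mathcal P)$ and $V(\mathcal P)$ be the total lengths of the horizontal and vertical segments along which two members touch.

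## 3. Surface tension

Sec. 3.1 shows that local growth quickly forgets its starting row. Sec. 3.2 uses this to price one side of a large block. Sec. 3.3 combines these prices for an arbitrary packing. All proofs are in the supplementary material below.

A $(w\times t)$-*patch* is a rectangle of vertices with $w$ columns and $t$ rows. Its left inputs are *fresh* if they have law $\pi^t$ and are independent of its bottom inputs. Secs. 3.1 and 3.2 hold uniformly over all environments, and also with rows and columns exchanged.

### 3.1. Forgetting the starting row

**Strategy:** By (2), a fresh horizontal edge stays independent of the entire row that it crosses. This lets every row remove a fixed fraction of the relative entropy.

**Proposition 3.1** *Let $K$ be the kernel from the bottom inputs to the top outputs of a $(w\times t)$-patch with fresh left inputs. For every law $\nu$,*
$$D(\nu K\|\pi^w)\le(1-\kappa s)^tD(\nu\|\pi^w).$$
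*Moreover, there is an integer $C_1$ such that, for all $x$, we have $K(x,\cdot)\ge\pi^w/4$ if $t\ge C_1\log(2w)$, and $K(x,\cdot)\le2\pi^w$ if $t\ge C_1w$.*

Marcovici & Taati (2026) use entropy to prove rapid forgetting for cellular automata with strictly positive rates. Their theorem does not cover (1), since the input $(0,0)$ is frozen.

### 3.2. Cost of one side

**Strategy:** The bottom side of a large block rests on the frame of the array, on another large block, or on small blocks. We bound each case separately.

Given integers $\ell$ and $N$, a *sparse run* of a patch consists of $\ell$ consecutive vertical input edges, in one row of its lowest third, of which fewer than $N$ are cut.

**Proposition 3.2** *In a $(w\times t)$-patch with fresh left inputs, let $A$ be the event that all top outputs are 0.*

1. ***Frame.** If the bottom inputs have law $\pi^w$, then $\mathbb P(A)=p^w$.*
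2. ***Contact.** If the bottom inputs are all 0, then*
$$\mathbb P(A,\ \text{some left input is }1)\le\max_{\text{rows }\rho}\exp\Big(-\sum_{v\in\rho}c_v\Big).$$
3. ***Exposed side.** For each $\gamma\in(0,1)$ there is $N$ with the following property. For each $\ell$, all sufficiently large $t\le w$, all bottom inputs and all $u\ge0$,*
$$\mathbb P(A,\ \text{at most }ut\text{ sparse runs})\le p^we^{C_2(u+\gamma w)}.$$

Part 2 says that direct contact is as cheap as any thin corridor between two blocks. This depends on $\theta\le1$. A corridor of height one has weight $p+s(1-\theta)^2$ per unit length, which would exceed the contact weight $1-s\theta$ if $\theta>1$.

Sparse runs come from long blocks, which the next lemma controls.

**Lemma 3.3** *(i) Given disjoint sub-arrays $B_1,\dots,B_k$, the probability that all are blocks is at most $\prod_i(1-\kappa)^{w_{B_i}+h_{B_i}-2}$.*

*(ii) For each $\gamma>0$ there is $L$ such that, for each $M$ and all sufficiently small $\varepsilon$, the following holds for all $n$ with probability at least $1-e^{-Mn}$. The blocks with $w_B+h_B>L$ and area at most $\varepsilon n^2$ cover at most $\gamma n^2$ entries.*

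### 3.3. Final result as a large deviation principle

**Strategy:** For the upper bound, we cover the bottom and left sides of the large blocks by disjoint patches. For the lower bound, we steer the growth inside strips of logarithmic thickness.

Define
$$I(\mathcal P)=aS(\mathcal P)-(a-\tau_H)H(\mathcal P)-(a-\tau_V)V(\mathcal P)\tag{4}$$
if $S(\mathcal P)<\infty$, and $I(\mathcal P)=\infty$ otherwise.

**Theorem 3.4** *Let $p\in(0,1)$, and let $\omega$ have tensions $(\tau_H,\tau_V)$. For every open set $G$ and closed set $F$ of packings,*
$$\liminf_n\frac1n\log P_\omega(T\in G)\ge-\inf_GI,\qquad \limsup_n\frac1n\log P_\omega(T\in F)\le-\inf_FI .$$
*For a tiling with $S<\infty$, the rate is $I=2a+\tau_HH+\tau_VV$.*

The first term of (4) is what the geometric side lengths suggest. The other two terms give a discount wherever large blocks touch. At this scale, the blocks have no other interaction apart from not overlapping.

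## 4. Application: recovery of weak block structure

### 4.1. Posterior as a variational problem

**Strategy:** We scale the signal so that its log-likelihood is of order $n$, the same order as the log-prior.

Fix $f\in L^2([0,1]^2)$, and let $f_e$ be its mean over the rescaled entry $e$. The data are
$$Y_e=n^{-1/2}f_e+Z_e,$$
with independent standard Gaussian $Z_e$. The order of the rows and columns is known. The analyst's model draws $T$ from the prior, gives each block an independent $N(0,1)$ level, and adds standard Gaussian noise. We write $\Pi(\cdot\mid Y)$ for the posterior of $T$.

Let $f_B$ be the mean of $f$ over $B$, and put
$$R(\mathcal P)=\frac12\sum_{B\in\mathcal P}\int_B(f-f_B)^2,\qquad J=\tau_HH+\tau_VV+R .$$
We set $J=\infty$ unless $\mathcal P$ is a tiling with $S<\infty$. Thus $J$ is an anisotropic, piecewise constant Mumford–Shah functional restricted to rectangles.

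**Theorem 4.1** *Let the prior be $P_\omega$, where $\omega$ has tensions $(\tau_H,\tau_V)$. Then $J$ attains its minimum, and for every $r>0$,*
$$\Pi\big(d(T,\operatorname{argmin}J)\ge r\mid Y\big)\to0\quad\text{in probability.}$$

### 4.2. Comparison on a single step

Let $f$ equal $\Delta/2$ on the upper half of the square and $-\Delta/2$ on the lower half, with $\Delta>0$. For this signal we can also treat the RTP with its environment integrated out. Define $e^{-\tau_\lambda}$ as the larger root of
$$z^2-\tfrac12(p+q)(1+e^{-\lambda})z+pq\,e^{-\lambda}=0.\tag{5}$$

**Theorem 4.2** *(i) Put $\tau=\tau_H$ for the prior $P_\omega$, and $\tau=\tau_\lambda$ for the integrated RTP. In the sense of Theorem 4.1, the posterior concentrates on the one-block tiling if $\Delta^2<8\tau$, and on the two halves if $\Delta^2>8\tau$.*

*(ii) For the regular grid and dMP priors of Sec. 1, and for every $\Delta>0$, some neighborhood of the one-block tiling has posterior mass tending to 0 in probability.*

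Table 1 evaluates the thresholds at the parameters used by Nakano et al. (2014). Its last column follows by symmetry.

*Table 1.* Value of $\Delta$ at which the posterior leaves the one-block tiling ($p=0.7$, $\lambda=1$).

| Prior | Horizontal boundary | Vertical boundary |
|---|---|---|
| RLGA$(\rightarrow\downarrow)$ | 1.69 | 0.98 |
| RLGA$(\downarrow\rightarrow)$ | 0.98 | 1.69 |
| RTP, given its environment | 1.38 | 1.38 |
| RTP, integrated | 1.34 | 1.34 |
| Regular grid, dMP | 0 | 0 |

## 5. Discussion

Supporting every rectangular partition does not make a prior sensitive to every partition. A bare cut in the RTP must decline to branch at each vertex along its length, and this makes long cuts expensive. Randomizing the directions of growth equalizes the price between the two axes, but the price stays positive.

Our results have three limits. With the environment integrated out, we obtain the exact threshold for a step but not the full rate function. We keep $p$ fixed; both prices vanish as $p\to1$, so a hyperprior on $p$ may behave differently. Finally, we use Gaussian entries in a known order, and do not treat the relational model with hidden permutations.

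## References

Aldous, D. and Diaconis, P. Strong uniform times and finite random walks. *Advances in Applied Mathematics*, 8, 1987.

Arak, T. and Surgailis, D. Markov fields with polygonal realizations. *Probability Theory and Related Fields*, 80, 1989.

Cerf, R. and Pisztora, Á. Phase coexistence in Ising, Potts and percolation models. *Annales de l'Institut Henri Poincaré (B)*, 37, 2001.

Dobrushin, R., Kotecký, R., and Shlosman, S. *Wulff construction: A global shape from local interaction*. American Mathematical Society, 1992.

Fan, X., Li, B., Luo, L., and Sisson, S. A. Bayesian nonparametric space partitions: A survey. In *International Joint Conference on Artificial Intelligence*, 2021.

Helin, T. and Lassas, M. Hierarchical models in statistical inverse problems and the Mumford–Shah functional. *Inverse Problems*, 27, 2011.

Marcovici, I. and Taati, S. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904, 2026.

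Mumford, D. and Shah, J. Optimal approximations by piecewise smooth functions and associated variational problems. *Communications on Pure and Applied Mathematics*, 42, 1989.

Nakano, M., Ishiguro, K., Kimura, A., Yamada, T., and Ueda, N. Rectangular tiling process. In *International Conference on Machine Learning*, 2014.

Roy, D. M. and Teh, Y. W. The Mondrian process. In *Advances in Neural Information Processing Systems*, 2009.

Schreiber, T. Dobrushin–Kotecký–Shlosman theorem for polygonal Markov fields in the plane. *Journal of Statistical Physics*, 123, 2006.

Schreiber, T. and van Lieshout, M. N. M. Disagreement loop and path creation/annihilation algorithms for binary planar Markov fields with applications to image segmentation. *Scandinavian Journal of Statistics*, 37, 2010.

---

# Supplementary material

We list the members of a packing $\mathcal P$ by decreasing area and write $\mathcal P_k$ for the first $k$ of them. The values of $S,H,V,R$ at $\mathcal P_k$ increase to their values at $\mathcal P$. Hence $I(\mathcal P_k)\to I(\mathcal P)$ when $S(\mathcal P)<\infty$.

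## A. Proofs of Remarks 2.1 and 2.2

**Mondrian directions.** Take $j$ horizontal runs of entries with disjoint ranges of columns. The edges inside these runs lie on distinct vertical lines. As the dMP budget is spent, each of them is cut at rate 1, and no two are cut at once. They are therefore cut independently, each with probability $1-e^{-\lambda}$.

Along one run, the directions thus form a stationary two-state Markov chain that switches with probability $(1-e^{-\lambda})/2$. For each $\gamma>0$, a run of length at most $n$ violates $|\sum c_v-|\rho|(a+b)/2|\le\gamma n$ with probability exponentially small in $n$. Columns behave in the same way. A union bound over the $O(n^3)$ runs and the Borel–Cantelli lemma prove Remark 2.1, whose RLGA cases are immediate.

We record a consequence for Sec. G. The cuts divide the $j$ runs into pieces. A Mondrian box that meets several runs contains an end of each, so at most $2j$ pieces share a coin with another piece. The joint law of the directions is therefore at most $4^j$ times that of independent chains. The transition matrix multiplied by $\operatorname{diag}(p,q)$ has characteristic equation (5). By Perron–Frobenius,
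$$\mathbb E\exp\Big(-\sum_{i=1}^j\sum_{v\in\rho_i}c_v\Big)\le C_\lambda^{\,j}\exp\Big(-\tau_\lambda\sum_i|\rho_i|\Big).\tag{6}$$
For $j=1$, the reverse inequality holds with another positive constant.

**Compactness.** Given a sequence of packings, pad the finite lists with points. Pass to a subsequence along which the $i$-th rectangle converges for every $i$. The limits of positive area form a packing $\mathcal P$. Since the $i$-th area is at most $1/i$, the subsequence eventually lies in every $U(\mathcal P;\varepsilon,\eta)$.

Members of area at most $\varepsilon$ contribute at most $\varepsilon$ to the $L^1$ norm of a co-clustering function. Hence every ball around $\mathcal P$ contains some $U(\mathcal P;\varepsilon,\eta)$, which proves compactness. The co-clustering function determines the packing. Applying the same extraction to a sequence converging to $\mathcal P$ therefore shows that each $U(\mathcal P;\varepsilon,\eta)$ is a neighborhood. ∎

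## B. Proof of Proposition 3.1

**One vertex.** The kernel $\Gamma$ fixes $(0,0)$ and preserves the set $W$ of the other three states. On $W$ we can write $\Gamma=\kappa\delta_{(1,1)}+(1-\kappa)\tilde\Gamma$ for a kernel $\tilde\Gamma$. By joint convexity and data processing, $\Gamma$ contracts relative entropy on $W$ by the factor $1-\kappa$. Since $\{y=1\}\subset W$, the chain rule gives, for any input law $\alpha$,
$$
\begin{aligned}
D(\alpha\|\pi^2)-D(\alpha\Gamma\|\pi^2)&\ge\kappa\,\alpha(W)\,D\big(\alpha(\cdot|W)\,\|\,\pi^2(\cdot|W)\big)\\
&\ge\kappa\,\alpha(y=1)\,D\big(\alpha(x\in\cdot\mid y=1)\,\|\,\pi\big).
\end{aligned}\tag{7}
$$

**One row.** Let $x\sim\nu$, and let vertex $j$ map $(x_j,y_j)$ to $(x'_j,y_{j+1})$. By (2) and induction, $\mathbb P(y_j=1\mid x)=s$ for every $j$. Thus $y_j$ is independent of $x$.

Let $\Phi_j$ be the relative entropy of $(x'_{<j},y_j,x_{\ge j})$ with respect to $\pi^{w+1}$. Apply (7) conditionally on $(x'_{<j},x_{>j})$. Then drop the conditioning on $x'_{<j}$ by convexity, and use the independence just shown. This gives
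$$\Phi_j-\Phi_{j+1}\ge\kappa s\,\mathbb E\,D\big(\operatorname{law}(x_j\mid x_{>j})\,\|\,\pi\big).$$
The expectations sum to $D(\nu\|\pi^w)=\Phi_1$. Also $\Phi_{w+1}\ge D(\operatorname{law}(x')\|\pi^w)$. This proves the contraction for one row, and iteration proves it for $t$ rows.

**Pointwise bounds.** By Pinsker's inequality,
$$\|K(x,\cdot)-\pi^w\|_{TV}\le\sqrt{w\log(1/\kappa)}\,(1-\kappa s)^{t/2}.$$
For $t\ge C_1w$ this is at most $\kappa^w\le\min\pi^w$, which gives the upper bound.

The lower bound uses the usual doubling argument for separation distance (Aldous & Diaconis, 1987). By reversibility of $\Gamma$, the $\pi^w$-adjoint of a row kernel is the same row swept from right to left. It therefore obeys the same contraction. Split the patch into halves, so that $K=K_1K_2$. For $t\ge C_1\log(2w)$, both $K_1(x,\cdot)$ and $K_2^*(z,\cdot)$ are within $1/4$ of $\pi^w$ in total variation. By Cauchy–Schwarz,
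$$\frac{K(x,z)}{\pi^w(z)}=\sum_u\frac{K_1(x,u)K_2^*(z,u)}{\pi^w(u)}\ge\Big(\sum_u\min\{K_1(x,u),K_2^*(z,u)\}\Big)^2\ge\frac14.\qquad∎$$

## C. Proof of Proposition 3.2

A row with a fresh left input preserves $\pi^w$, which proves part 1. It also preserves any bound $\nu\le\text{const}\cdot\pi^w$ on a sub-probability measure $\nu$. We use this in both remaining parts.

**Contact.** Condition on $\rho$ being the first row with left input 1. Its vertical inputs are all 0. Its vertical outputs are therefore independent, and are cut with probabilities $s\theta_v\le s$. Their law is at most $\prod_{v\in\rho}\frac{1-s\theta_v}{p}$ times $\pi^w$. The later left inputs are still fresh, so this bound also holds at the top. Evaluating it on $A$ proves part 2.

**Exposed side.** Choose $N$ with $(1-\theta_*)^N\le\kappa\gamma$. Put $\ell'=\lceil\ell/\gamma\rceil$ and $m=C_1\ell'$. For large $t$, the lowest third contains at least $t/(4m)$ disjoint bands of $m$ rows.

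A *layout* consists of one of these bands and an offset in $\{0,\dots,\ell+\ell'-1\}$. Starting from the offset, we place as many consecutive pairs as will fit, each made of a *buffer* of $\ell$ columns followed by a *window* of $\ell'$ columns. The number of pairs is some $j\le w/\ell'$.

There are at least $t/(4C_1)$ layouts, and each sparse run is a row of a buffer in at most one of them. So if there are at most $ut$ sparse runs, some layout has at most $4C_1u$ sparse buffer rows. Fix a layout and call this last event $A'$.

Consider one row of its band. Condition on all earlier rows and on everything to the left of a buffer. By (2), the horizontal edge leaving the buffer has law at most $(1+\gamma)\pi$ if this buffer row is not sparse. It has law at most $\pi/\kappa$ in any case. The rest of the row depends on the buffer's outcomes only through that edge.

Hence, given the earlier rows, the joint law of the window outputs is at most $(1+\gamma)^j\kappa^{-i}$ times the product of the windows' row kernels with fresh inputs. Here $i$ is the number of sparse buffers in this row, and it is determined by the earlier rows.

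Multiply by $\kappa^i$, iterate over the $m$ rows, and apply Proposition 3.1 to each window. On $A'$, the window outputs at the top of the band have sub-probability law at most
$$\kappa^{-4C_1u}(1+\gamma)^{jm}2^j\,\pi^{j\ell'}.$$
At most $j\ell+2(\ell+\ell')$ columns lie outside the windows. Including each of them costs a factor of at most $1/\kappa$. Since $jm\le C_1w$ and $j\ell\le\gamma w$, the whole row has sub-probability law at most $e^{C(u+\gamma w)}\pi^w$ for large $w$.

The later rows preserve this bound. Finally we sum over the layouts, whose number is at most $t(\ell+\ell')\le e^{\gamma w}$. ∎

## D. Proof of Lemma 3.3

(i) A vertex interior to the bottom side of a block has output $(0,1)$. A vertex interior to a left side has output $(1,0)$. For a side on the frame, the corresponding prestage edges are 0. Each requirement has conditional probability at most $1-\kappa$. They concern distinct vertices or prestage edges, and block $B$ imposes $w_B+h_B-2$ of them.

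(ii) Put $c=-\log(1-\kappa)$. For a $w\times h$ sub-array with $w+h>L$ and $wh\le\varepsilon n^2$, let $\varphi=c\,wh/(n\sqrt\varepsilon)$. Let $\varphi=0$ for all other sub-arrays. Then $\varphi\le c(w+h)/2$. Expand $\prod_B\big(1+(e^{\varphi(B)}-1)1_{B\in T}\big)$, and use (i) together with $e^\varphi-1\le\varphi e^\varphi$. We obtain
$$\log\mathbb E\,e^{\sum_{B\in T}\varphi(B)}\le\frac{cn}{\sqrt\varepsilon}\sum_{w+h>L}wh\,e^{2c-c(w+h)/2}.$$
Choose $L$ so that the last sum is at most $\gamma/2$. By Markov's inequality, the covered area exceeds $\gamma n^2$ with probability at most $\exp(-c\gamma n/(2\sqrt\varepsilon))$. ∎

## E. Proof of Theorem 3.4

### E.1. Upper bound

Covering interfaces by small boxes is a standard scheme (Cerf & Pisztora, 2001). Here the cost of each box comes from Proposition 3.2.

By compactness, it suffices to bound $P_\omega(T\in U)$ for a small neighborhood $U=U(\mathcal P;\varepsilon,\eta)$ of each packing. We always take $\varepsilon$ below the areas in $\mathcal P_k$. If $S(\mathcal P)=\infty$, Lemma 3.3(i) gives
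$$P_\omega(T\in U)\le(n+1)^{4k}(1-\kappa)^{n(S(\mathcal P_k)-4k\eta)-2k},$$
and this rate can be made arbitrarily large.

Now assume $S(\mathcal P)<\infty$. Fix $k$ and put $r_k=S(\mathcal P)-S(\mathcal P_k)$. The lines through the sides of $\mathcal P_k$, together with the frame, form a grid. This grid divides the bottom and left sides of $\mathcal P_k$ into segments $\sigma$. Each segment is on the frame, or is a *contact* between two members of $\mathcal P_k$, or is *exposed*. We describe bottom sides; left sides are symmetric.

Choose the parameters in the following order:

1. $\gamma\in(0,1)$, and $\delta>0$ below one fifth of the smallest grid spacing;
2. $N$ from Proposition 3.2, $L$ from Lemma 3.3(ii) applied to $\gamma\delta$, and $\ell=2NL$;
3. a large $M$, then $\varepsilon$ as in Lemma 3.3(ii), then a small $\eta<\delta/2$.

The *patch of $\sigma$* is obtained by shortening $\sigma$ by $\delta$ at both ends, thickening it by $\delta$ on both sides, and taking the vertices inside after scaling by $n$. These patches are distinct cells of a product partition of the vertices.

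Suppose $T\in U$. All top outputs of each patch lie inside a block, so they are 0. For a contact, the bottom inputs are also 0. Some left input is then 1, since otherwise the two blocks would coincide.

**Counting sparse runs.** For an exposed bottom segment, let $\Omega_\sigma$ be the rectangle of depth $2\delta$ just below it. These regions have disjoint interiors and do not overlap $\mathcal P_k$. On almost every vertical line, any other member of $\mathcal P$ overlaps at most one of them, because a member of $\mathcal P_k$ sits on each $\sigma$. So $\mathcal P$ covers area at most $2\delta r_k$ of their union.

For small $\eta$, the blocks of $T$ of area above $\varepsilon n^2$ therefore cover at most $(2\delta r_k+\gamma\delta)n^2$ entries there. Outside an event of probability $e^{-Mn}$, the other blocks wider than $L$ cover at most $\gamma\delta n^2$ entries.

The $\ell+1$ entries along a sparse run lie in at most $N$ blocks. At least half of them thus lie in blocks wider than $L$. Each entry belongs to at most $\ell+1$ runs. Hence the patches of exposed bottom segments contain at most $4\delta(r_k+\gamma)n^2$ sparse runs in total. Each has $t\ge\delta n$ rows. So part 3 of Proposition 3.2 applies with integers $u_\sigma$ whose sum is at most $4(r_k+\gamma)n+O(1)$. There are only polynomially many choices of these integers.

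**Multiplying the costs.** Generate the cells of the product partition in lexicographic order, and reveal each prestage edge only when it is needed. Any fixed sequence of left inputs has probability at least $\kappa^t$ under $\pi^t$. The bounds of Proposition 3.2 therefore hold conditionally on the earlier cells, at the price of a factor $\kappa^{-t}$.

The frame and exposed segments have total length $(S-H-V)(\mathcal P_k)$. For large $n$, uniformly in $\omega$, we conclude that
$$P_\omega(T\in U)\le e^{-Mn}+e^{n(Cr_k+C'(\delta+\gamma))}\,e^{-an(S-H-V)(\mathcal P_k)}\prod_{\text{contacts }\sigma}\max_\rho e^{-\sum_{v\in\rho}c_v}.\tag{8}$$
Here $C'$ depends only on $p$ and $k$, and $\rho$ ranges over the rows of the patch of $\sigma$. Vertical contacts use columns and $c'_v$ instead.

By (3), the second term decays at rate at least $I(\mathcal P_k)-Cr_k-C'(\delta+\gamma)$, after enlarging $C'$. Take $k$ large, then $\delta$ and $\gamma$ small, and $M$ large. This proves the upper bound.

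### E.2. Lower bound

Since $\mathcal P_k\to\mathcal P$ and $I(\mathcal P_k)\to I(\mathcal P)$ whenever $I(\mathcal P)<\infty$, we may assume that $\mathcal P$ is finite. Round each grid coordinate $\xi$ to $\lfloor n\xi\rfloor$, and call the rounded members *giants*. Let $T^\circ$ consist of the giants and of singletons everywhere else.

Put $t=\lceil C_1\log(2n)\rceil+1$. For each interior grid coordinate $X$ on either axis, call $\{X-t,\dots,X\}$ a *thin* interval. The remaining vertex indices form *thick* intervals. Products of intervals are *corners* (thin by thin), *strips* (one of each), or *bulks* (thick by thick). A bulk is *full* if it lies inside a giant, and *free* otherwise.

We generate these patches in lexicographic order and make four demands:

- (a) Edges at corner vertices, and edges crossing the short sides of strips, agree with $T^\circ$.
- (b) All inputs of a full bulk are 0.
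- (c) The first bottom input and the first left input of a free bulk are 1.
- (d) No free bulk has $\sqrt n$ consecutive outputs $(0,1)$ in a row, or $\sqrt n$ consecutive outputs $(1,0)$ in a column.

A corner meets its demand with conditional probability at least $\kappa^{(t+1)^2}$. A full bulk has all outputs 0. A free bulk meets (d) with probability at least $1/2$ for large $n$, whatever its inputs, as in Lemma 3.3(i). Up to a polynomial factor, the prestage costs $p$ for each of its edges inside a giant.

It remains to treat strips. Consider a horizontal strip of width $w$; vertical strips are symmetric. Its left inputs agree with $T^\circ$, and (a) asks for the same values on its right.

**The bulk below is full.** All edges below the last row are 0. If the same giant lies above, the last row is also 0 and there is no cost. Otherwise the last row carries a horizontal cut from end to end, and its upward edges are independent. If another giant lies above, (b) has probability $\exp(-\sum c_v)$, summed over that row. If the bulk above is free, (c) has probability at least $\kappa$. In all three cases (a) is automatic.

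**The bulk below is free.** All left inputs are 1. In the first row, ask for output $(1,1)$ at the first and last vertices. By (2), this has probability at least $\kappa\cdot s\cdot\kappa$.

In each of the next $t-1$ rows, ask the first vertex to keep its vertical cut, and ask the last vertex for output $(1,1)$. The first vertex can send either value to the right, each with probability at least $\kappa$. Proposition 3.1 now applies to the $w-2$ inner columns. On these events, their inputs to the last row have sub-probability law at least $\kappa^{2t+1}\pi^{w-2}/4$.

If the bulk above is free, ask for $(1,1)$ at both ends of the last row. This has probability at least $\kappa^2$. If it is full, ask for $(0,1)$ at every vertex of that row. Each end then costs at least $\kappa$. After averaging over $\pi$, each inner vertex costs
$$p(1-s\theta)+s\cdot p\theta=p.$$

**Conclusion.** Multiplying these bounds and using (3), all our requests are met with probability at least $e^{-nI(\mathcal P)-o(n)}$. On this event every giant is uncut inside and cut along its boundary, so it is a block.

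Suppose another block has both sides longer than $3\sqrt n$. By (d), the coordinate of its bottom side is 0 or lies in a thin interval. The same holds for its left side. The block then contains the first bottom input and the first vertex of the next bulk to the upper right. That bulk must be free, which contradicts (c). Hence $T$ lies in any given neighborhood of $\mathcal P$ for large $n$.

### E.3. Tilings

Let $g(\xi)$ count the members met by the vertical line at $\xi$, so that $\int g=\sum_Bw_B$. For a tiling with $S<\infty$, almost every such line is filled by finitely many members. Therefore $H=\int(g-1)$. The same argument applies to $V$, and so $S=2+H+V$. Substituting this in (4) finishes the proof. ∎

## F. Proof of Theorem 4.1

Let $Q_T$ be the model's law of $Y$ given $T$, and let $\Lambda_T$ be its density with respect to the true law of $Y$. The posterior mass of a set $U$ is proportional to
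$$\mathcal Z(U)=\sum_{T\in U}P(T)\Lambda_T,$$
where $P$ is the prior. We have $\Lambda_T=\prod_{B\in T}\Lambda_B$. Under the true law, the factors belonging to disjoint sub-arrays are independent and have mean 1. "With high probability" means with probability tending to 1.

**Step 1: large blocks.** Put $\mu_e=n^{-1/2}f_e$, so that $\|\mu\|^2\le n\|f\|^2$. Gaussian integration gives
$$\log\Lambda_B=-\tfrac12\log(1+|B|)+\frac{\big(\sum_B\mu_e+\sum_BZ_e\big)^2}{2(1+|B|)}-\tfrac12\sum_B\mu_e^2-\sum_B\mu_eZ_e .$$
With high probability, all $O(n^4)$ sub-arrays satisfy $|\sum_BZ_e|\le\sqrt{|B|}\log n$ and $|\sum_B\mu_eZ_e|\le\|\mu\|\log n$. The entrywise means of $f$ converge to $f$ in $L^2$. Thus, uniformly over $|B|\ge\varepsilon n^2$,
$$\log\Lambda_B=-\frac n2\int_{B/n}(f-f_{B/n})^2+o(n).\tag{9}$$

Fix $\mathcal P$ and $\gamma>0$, and choose $k$ with $R(\mathcal P_k)>R(\mathcal P)-\gamma/2$. Apply (9) to the blocks matched with $\mathcal P_k$. The product of the other factors has mean 1 for each $T$, so Markov's inequality bounds its prior-weighted sum by $nP(U)$ with high probability. For every sufficiently small neighborhood $U$ of $\mathcal P$, and for any prior, we obtain with high probability
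$$\mathcal Z(U)\le P(U)\,e^{-n(R(\mathcal P)-\gamma)}.\tag{10}$$

**Step 2: packings that are not tilings.** Suppose $\mathcal P$ has area at most $1-3\gamma$. Take $L$, $M$ and $\varepsilon$ as in Lemma 3.3(ii), and take $\eta$ small. Outside a set of prior mass $e^{-Mn}$, each $T\in U(\mathcal P;\varepsilon,\eta)$ has at least $\gamma n^2$ entries in blocks of area at most $L^2$. Its number of blocks therefore satisfies $\#T\ge\gamma n^2/L^2$.

The event $\mathcal G=\{\|Y\|^2\le n^2+n\log n\}$ has high probability under the true law. Under $Q_T$, the covariance of $Y$ has $\#T$ eigenvalues of size at least 2, and its other eigenvalues equal 1. For a small fixed $\zeta>0$,
$$Q_T(\mathcal G)\le e^{\zeta(n^2+n\log n)}(1+2\zeta)^{-(n^2-\#T)/2}(1+4\zeta)^{-\#T/2}\le e^{-\beta n^2}$$
with some $\beta>0$. Hence $\mathbb E[1_{\mathcal G}\mathcal Z(U)]\le e^{-Mn}+e^{-\beta n^2}$. Since $M$ is arbitrary, $\mathcal Z(U)$ can be given any exponential rate of decay by choosing $U$ small enough.

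**Step 3: the normalizing constant.** For a finite tiling $\mathcal P$, let $T$ be its rounding. Directly from (1) and (3), $P_\omega(T)=e^{-n(2a+\tau_HH+\tau_VV)+o(n)}$. By (9), with high probability,
$$\mathcal Z(\text{all})\ge e^{-n(2a+J(\mathcal P))-o(n)}.\tag{11}$$

We claim that finite tilings approach $J_*=\inf J$. Take any $\mathcal P$ with $J(\mathcal P)<\infty$. Sample it at the points $((i-u)/m,(j-u')/m)$ for $1\le i,j\le m$, where $(u,u')$ is uniform on $[0,1]^2$. Almost surely each point is interior to a member. Grouping the points by member gives a rectangular partition of the $(m\times m)$-array, and hence a finite tiling $\mathcal P^m$.

By Sec. E.3, $\mathbb EH(\mathcal P^m)\le\int(g-1)=H(\mathcal P)$, and likewise for $V$. So some shift does not increase $\tau_HH+\tau_VV$. Each member of $\mathcal P$ is approximated to within $1/m$, and finitely many members cover all but an arbitrarily small area. As $f\in L^2$, this gives $R(\mathcal P^m)\to R(\mathcal P)$ and proves the claim.

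**Step 4: conclusion.** Let $F$ be a closed set that contains no minimizer of $J$. By (10), Sec. E.1 and Step 2, every point of $F$ has a neighborhood $U$ and a number $\gamma>0$ such that $\mathcal Z(U)\le e^{-n(2a+J_*+\gamma)}$ with high probability. Finitely many of these neighborhoods cover $F$. Comparing with (11) gives $\Pi(F\mid Y)\to0$ in probability. The whole space has posterior mass 1, so it must contain a minimizer. ∎

## G. Proof of Theorem 4.2

(i) For a tiling with $S<\infty$, let $H_*$ be the measure of $\{\xi:g(\xi)\ge2\}$. We claim that, under either prior, the mass of its small neighborhoods decays at a rate arbitrarily close to, or larger than,
$$2a+\tau H_*+b(H-H_*+V).\tag{12}$$
For $P_\omega$ this follows from Theorem 3.4, because $\tau_H,\tau_V\ge b$.

For the integrated prior, we average (8) over $\omega$. In each column of the grid that contains a horizontal contact, select one such contact. Bound all other contact factors using $c_v,c'_v\ge b$. For the selected contacts, replace each maximum by a sum over rows and apply (6), which loses only a polynomial factor. As $k\to\infty$, the selected length tends to $H_*$, and $(S-H-V)(\mathcal P_k)\to2$. This proves (12). The bounds for $S=\infty$ and for non-tilings are uniform in $\omega$, so they also survive the averaging.

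Now add $R$ to (12), and consider the contribution of each vertical line. If $g(\xi)=1$, the line lies in a block of full height. The mean of $f$ on that block is 0, so the line contributes $\Delta^2/8$. If $g(\xi)\ge2$, the line contributes at least $\tau$, with equality only when it has a single cut at height $1/2$. The sum is therefore at least
$$2a+\min\{\Delta^2/8,\tau\}+bV.$$
When $\Delta^2<8\tau$, the value $2a+\Delta^2/8$ is attained only by the one-block tiling. When $\Delta^2>8\tau$, the value $2a+\tau$ is attained only by the two halves.

The one-block partition has prior probability $p^{2n-2}$. The two halves, separated along a row $\rho$, have probability $sp^{2n-3}\exp(-\sum_{v\in\rho}c_v)$ under $P_\omega$. By (3), or by the reverse of (6) after averaging, their prior probability is $e^{-n(2a+\tau)+o(n)}$. With (9), these give the matching lower bound on the normalizing constant. Step 4 of Sec. F completes the proof.

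(ii) Under both priors, a $w\times h$ sub-array is uncut with probability $p^{w+h-2}$. So, for any $\gamma>0$, a small neighborhood $U$ of the one-block tiling has prior mass at most $e^{-n(2a-\gamma)}$. By (10), with high probability,
$$\mathcal Z(U)\le e^{-n(2a+\Delta^2/8-2\gamma)}.$$
The two halves have probability $sp^{2n-3}$ under the regular grid. Under the dMP, integrating over the time of the single cut gives
$$\int_0^ae^{-(2n-2)z}e^{-(3n-4)(a-z)}\,dz=p^{2n-2}\,\frac{1-p^{n-2}}{n-2}.$$
In both cases, (9) shows that the normalizing constant is at least $e^{-2an-o(n)}$ with high probability. Taking $\gamma<\Delta^2/16$ proves the claim. ∎
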